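# One forecast for all weighted scores: the minimax price of the reject option in distributional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributional regression with reject option, the optimal rule abstains where the CRPS entropy of the true conditional distribution is large. We study entropy-based rejection when this distribution cannot be estimated. A single forecast is published, and each user thresholds its entropy for a threshold-weighted CRPS and a rejection rate of their choice. The benchmark is the best of $M$ given predictors with reject option, chosen separately for each user. Assuming only that the covariate has no atoms, we construct from $n$ observations a forecast with regret $O(n^{-1/3}+\sqrt{\log M/n})$. The bound holds simultaneously for all probability weights and all rejection rates bounded away from one, in any covariate dimension. At every fixed rate in $(0,1)$ and for every $M\ge2$, it is minimax optimal, after truncation at one, among rules that reject according to the forecast's own entropy. With a single score, or without rejection, the regret is $O(\sqrt{\log(Mn)/n})$. For outcomes in $[0,1]^p$ and energy scores with $\gamma$-Hölder chaining functions, where $\gamma\ge1$ and $\gamma>p/2$, the optimal exponent is $\gamma/(2\gamma+p)$. Finally, if learning parity with noise is hard, no polynomial-time procedure serves all weighted CRPS at a polynomial rate with polynomial dependence on the dimension.

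## 1 Introduction

Distributional regression predicts the whole distribution of an outcome $Y$ given covariates $X\in\mathbb R^d$. One reason for doing so is that the same forecast can serve users with different concerns. A temperature forecast is read by some for frost and by others for heat. Such concerns are commonly expressed by weighting the thresholds in the Continuous Ranked Probability Score (CRPS; Matheson and Winkler, 1976; Gneiting and Ranjan, 2011; Allen et al., 2023).

Users may also discard the forecasts they find too uncertain. This reject option goes back to Chow (1970) in classification and was studied in point regression by Zaoui et al. (2020). Dombry and Zaoui (2025) brought it to distributional regression. They showed that, at a fixed rejection rate, the optimal rule thresholds the CRPS entropy of the conditional distribution, and they proposed applying this rule to an estimate. Their guarantee relies on the estimate being close to the truth. For nearest neighbours under an $h$-Hölder condition, its rate is $n^{-h/(2h+d)}$ when $d\ge2$. They left the high-dimensional case for future work.

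In high dimension, forecasts are usually misspecified, and their entropy need not say where they are good. This is the usual argument for training a separate rejector (Cortes et al., 2016). But the best rejector depends on the score, so every user would need labeled data. We ask whether one can instead learn a single forecast that all users may treat as the truth when deciding to abstain, and at what cost. Since nothing is assumed about the conditional distribution, the benchmark is a given library of predictors with reject option.

This question belongs to omniprediction (Gopalan et al., 2022). For binary outcomes, many losses can be served at nearly the cost of one (Okoroafor et al., 2025), and constraints and abstention were treated by Hu et al. (2023) and Casacuberta and Kanade (2025). Gollakota et al. (2025) relate a predictor's estimate of its own loss to multicalibration. Upper bounds for richer outcomes appear in Lu et al. (2025), Tang et al. (2025) and Hu et al. (2026).

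The closest lower bounds concern Lipschitz losses with multiclass outcomes (arXiv:2612.32399) and Lipschitz proper losses with binary outcomes in the online setting (Liu et al., 2026). Like the latter, we perturb the loss locally. In our families, however, forecasting for all scores has a nearly parametric rate, and the slowdown is caused by the reject option. Gopalan et al. (2024) and Tang et al. (2025) prove lower bounds for auditing decision calibration. Ours apply to learning procedures whether or not they audit.

**Contributions.** The results below hold for a finite library of $M$ predictors and an atomless covariate.

1. We construct one forecast whose entropy rules have regret $O(n^{-1/3}+\sqrt{\log M/n})$ for all threshold-weighted CRPS and all rejection rates bounded away from one. The forecast also announces the error of each rule to the same accuracy.
2. We prove a matching lower bound for rules that are monotone in the forecast's entropy. It holds even if the user is fixed in advance and chooses the threshold knowing the true distribution. The term $n^{-1/3}$ is already necessary for $M=2$.
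3. We obtain the exact rate for weighted energy scores on $[0,1]^p$ with smoothness $\gamma\ge1$, $\gamma>p/2$. The exponent $\gamma/(2\gamma+p)$ involves the dimension of the outcome and not that of the covariate.
4. For the weighted CRPS, we show that the problem is computationally hard if learning parity with noise is. A single score, or no rejection, allows polynomial time and a nearly parametric rate.

The upper bound combines known calibration tools, credited where they are used, with chaining. The main new arguments are the two lower bounds.

**Outline of the paper.** Section 2 describes the problem and the procedure. Section 3 gives the minimax rates, and Section 4 the computational result. All proofs are in the supplementary material.

**Notations.** The set of probability measures on $\mathcal Y$ is $\mathcal P(\mathcal Y)$. A measure $H$ on $\mathbb R$ is identified with its distribution function $H(t)$. We write $\mathrm E_P$ for expectation over a new pair $(X,Y)\sim P$, with all learned objects held fixed. We write $\mathbb E$ for expectation over the training data and the randomness of the procedure, understood as outer expectation when necessary. Constants $c,C>0$ may change from line to line.

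## 2 General framework

We observe $n\ge4$ independent copies of $(X,Y)\sim P$ in $\mathbb R^d\times\mathcal Y$. A forecast is a measurable map $F:x\mapsto F_x\in\mathcal P(\mathcal Y)$. The true conditional distribution is $F^*$.

**Assumption 1.** The distribution of $X$ has no atom.

This follows from the continuity assumption on the entropy in Dombry and Zaoui (2025). It can always be enforced by appending an independent uniform coordinate to $X$.

### 2.1 Weighted scores

We consider two families $\mathcal S$ of scores, each with an exponent $\kappa\in(0,2)$.

**Family (A): threshold-weighted CRPS.** Here $\mathcal Y=\mathbb R$, $\kappa=1$, and $w$ ranges over all probability measures on $\mathbb R$:
$$S_w(H,y)=\int\big(H(t)-\mathbb 1_{\{y\le t\}}\big)^2\,w(dt).$$

**Family (B): threshold-weighted energy scores** (Allen et al., 2023). Here $\mathcal Y=[0,1]^p$ and
$$S_v(H,y)=\mathrm E\|v(Z)-v(y)\|-\tfrac12\mathrm E\|v(Z)-v(Z')\|,$$
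where $Z,Z'$ are independent with law $H$. The chaining function $v:\mathcal Y\to\mathbb R^p$ ranges over the Hölder ball $\|v-\mathrm{id}\|_{C^\gamma}\le L$, with $L>0$, $\gamma\ge1$ and $\gamma>p/2$. We use the convention that $C^1$ means Lipschitz, and set $\kappa=p/\gamma$.

When $p=1$ and $w$ has density $v'$ on $[0,1]$, the two scores coincide. In each family, scores take values in a bounded interval $[0,\bar s]$.

Put $S(H,H')=\int S(H,y)H'(dy)$. The entropy and the divergence are
$$\mathrm{Ent}_S(H)=S(H,H),\qquad \mathrm{Div}_S(H,H')=S(H,H')-\mathrm{Ent}_S(H')\ge0 .$$
In family (A) they equal $\int H(1-H)\,dw$ and $\int(H-H')^2dw$. In family (B),
$$\mathrm{Ent}_v(H)=\tfrac12\mathrm E\|v(Z)-v(Z')\|,\qquad \mathrm{Div}_v(H,H')=c_p\int_{\mathbb R^p}\frac{\big|\int e^{i\langle\omega,v\rangle}d(H-H')\big|^2}{\|\omega\|^{p+1}}\,d\omega, \tag{1}$$
for a constant $c_p>0$ (Székely and Rizzo, 2013).

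### 2.2 Reject option with a fixed rejection rate

A predictor with reject option is a pair $\Gamma=(F,a)$, where $a(x)\in[0,1]$ is the probability of accepting $F_x$. Its rejection rate and error are
$$r(\Gamma)=1-\mathrm E_P[a(X)],\qquad \mathrm{Err}_S(\Gamma)=\frac{\mathrm E_P[a(X)S(F_X,Y)]}{\mathrm E_P[a(X)]}.$$

Users apply the randomized entropy rule of Dombry and Zaoui (2025). Let $\zeta$ be uniform on $[0,u]$, with $u>0$, and put
$$a_{S,\theta}(H)=\mathbb P\big(\mathrm{Ent}_S(H)+\zeta\le\theta\big)=\min\Big\{1,\frac{(\theta-\mathrm{Ent}_S(H))_+}{u}\Big\}.$$
For $\varepsilon\in[0,1)$, the plug-in predictor $\Gamma^F_{S,\varepsilon}$ accepts $F_x$ with probability $a_{S,\theta}(F_x)$. Here $\theta$ is the $(1-\varepsilon)$-quantile of $\mathrm{Ent}_S(F_X)+\zeta$, so the rejection rate is exactly $\varepsilon$. The error announced by the forecast is
$$\mathrm{Ann}_S(F,\varepsilon)=\frac{\mathrm E_P[a_{S,\theta}(F_X)\,\mathrm{Ent}_S(F_X)]}{1-\varepsilon}.$$
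Both $\theta$ and the announced error depend on $P$ only through the law of $X$.

A *library* is a fixed collection of predictors $\Gamma_j=(F^j,g_j)$, $1\le j\le M$. The regret of the user $(S,\varepsilon)$ is
$$\mathrm{Reg}_S(F,\varepsilon)=\mathrm{Err}_S(\Gamma^F_{S,\varepsilon})-\min\{\mathrm{Err}_S(\Gamma_j):\ r(\Gamma_j)\le\varepsilon\},$$
with $\min\emptyset=+\infty$. For the CRPS, if the library contains the optimal rule, then $(1-\varepsilon)\mathrm{Reg}$ is the excess risk of Dombry and Zaoui (2025).

### 2.3 A sufficient calibration condition

Let $\Delta(F)$ be the larger of
$$\sup_{S,\theta}\Big|\mathrm E_P\big[a_{S,\theta}(F_X)\{S(F_X,Y)-\mathrm{Ent}_S(F_X)\}\big]\Big|$$
and
$$\sup_{S,j}\Big|\mathrm E_P\big[g_j(X)\{S(F^j_X,Y)-S(F^j_X,F_X)\}\big]\Big| .$$
Thus $\Delta(F)$ is small when $F$ correctly predicts the average losses of its own rules and of the library. This does not require $F$ to be close to $F^*$. The two conditions are instances of decision calibration (Zhao et al., 2021) and loss outcome indistinguishability (Gopalan et al., 2023), whose argument gives the next result.

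**Proposition 1.** *For every forecast $F$, every $S\in\mathcal S$ and every $\varepsilon\in[0,1)$,*
$$(1-\varepsilon)\,\mathrm{Reg}_S(F,\varepsilon)\le2\Delta(F)+u,\qquad (1-\varepsilon)\big|\mathrm{Err}_S(\Gamma^F_{S,\varepsilon})-\mathrm{Ann}_S(F,\varepsilon)\big|\le\Delta(F).$$

### 2.4 Data-driven procedure

The procedure makes $\Delta$ small in four steps.

**Step 1: rounding the outcome.** In family (B), let $\mathcal G$ be the regular grid of mesh $1/n$ and let $\tilde Y$ be a point of $\mathcal G$ nearest to $Y$.

In family (A), fix an integer $m$ and use the first half of the sample. Let $\hat G_0$ be the empirical distribution function of the $Y_i$. For $1\le j\le M$, let $\hat G_j$ be that of independent draws $Z_i^j\sim F^j_{X_i}$. Put
$$\mathcal G_j=\{\hat G_j^{-1}(i/m):1\le i\le m\},\qquad \mathcal G=\mathcal G_0 .$$
Let $\tilde Y$ be the smallest point of $\mathcal G$ not below $Y$, or $\max\mathcal G$ if there is none. The remaining steps use the second half of the sample.

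**Step 2: tests.** A test is a bounded measurable function $f(x,q,y)$ on $\mathbb R^d\times\mathcal P(\mathcal G)\times\mathcal G$. Its centred version and its bias under a forecast $F$ supported on $\mathcal G$ are
$$\dot f(x,q,y)=f(x,q,y)-\int f(x,q,z)\,q(dz),\qquad B(f,F)=\mathrm E_P\big[\dot f(X,F_X,\tilde Y)\big].$$
The class $\mathcal T$ consists of the following tests, divided by $\bar s$:
$$\text{(T1)}\quad a_{S,\theta}(q)\,S(q,y),\qquad\qquad\text{(T2)}\quad g_j(x)\,S(F^j_x,y).$$
In family (A), we keep in (T2) only the point masses $w$ located in $\mathcal G\cup\mathcal G_j$.

Steps 3 and 4 apply to any class $\mathcal T$ of tests bounded by $1$. We describe them for a sample of size $n$.

**Step 3: betting on the tests.** For $1\le l\le\lceil\log_2n\rceil$, take a $2^{-l}$-net inside $\mathcal T$ for the uniform norm, of size at most $\mathcal N_l$, where $\mathcal N_1\le\mathcal N_2\le\cdots$. Let $f_l$ be the net point assigned to $f$, and $f_0=0$. Put
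$$\mathcal T_l=\{\pm2^l(f_l-f_{l-1})/3:\ f\in\mathcal T\},\qquad \Lambda_l=\log(2^{l+1}\mathcal N_l^2).$$
Each $f\in\mathcal T_l$ receives a capital $W_f=e^{-\Lambda_l}$ and a stake $\eta_f=\min\{1/4,\sqrt{\Lambda_l/n}\}$. Sums over $f$ run over the disjoint union of the $\mathcal T_l$.

Let $T=\lceil2n^2\log(2|\mathcal G|)\rceil$. At round $i=1,\dots,n$, set $\Psi_i=\sum_f\eta_fW_ff/\sum_fW_f$. Define forecasts $F^{i,1},\dots,F^{i,T}$ recursively by
$$F_x^{i,s}(\{y\})\ \propto\ \exp\Big(\frac1n\sum_{s'<s}\Psi_i(x,F_x^{i,s'},y)\Big),\qquad y\in\mathcal G.$$
Then read the $i$-th observation and multiply $W_f$ by $1+\eta_fz_{f,i}$, where
$$z_{f,i}=\frac1T\sum_{s=1}^T\dot f(X_i,F^{i,s}_{X_i},\tilde Y_i).$$

**Step 4: one forecast.** Partition $\mathbb R^d$ into half-open dyadic cubes of side $2^{-k}$, where $k\ge0$ is the first level that separates $X_1,\dots,X_n$. Draw an independent uniform index $(i,s)$ for each cube, and set $\hat F=F^{i,s}$ on that cube.

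Step 3 is defensive forecasting (Vovk et al., 2005), with each round solved by no-regret iterations as in Noarov et al. (2023). Drawing a random iterate is the online-to-batch conversion of Gupta et al. (2022). For deterministic omnipredictors, see also Noarov and Roth (2026).

**Proposition 2.** *Under Assumption 1, Steps 3 and 4 give, for an absolute constant $C$,*
$$\mathbb E\sup_{f\in\mathcal T}|B(f,\hat F)|\le\frac C{\sqrt n}\Big(1+\sum_l2^{-l}\sqrt{\log\mathcal N_l}\Big).$$

## 3 Statistical guarantees

Throughout this section, $\mathcal S$ is family (A) or (B), and
$$\delta_n=n^{-1/(2+\kappa)}+\sqrt{\frac{\log M}{n}}.$$
The first term is $n^{-1/3}$ in family (A) and $n^{-\gamma/(2\gamma+p)}$ in family (B).

### 3.1 A simultaneous oracle inequality

**Theorem 1.** *Take $u=n^{-1/(2+\kappa)}$ and, in family (A), $m=\lceil1/u\rceil$. For every library of $M$ predictors and every $P$ satisfying Assumption 1,*
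$$\mathbb E\sup_{S\in\mathcal S,\ 0\le\varepsilon<1}(1-\varepsilon)\Big\{\mathrm{Reg}_S(\hat F,\varepsilon)_++\big|\mathrm{Err}_S(\Gamma^{\hat F}_{S,\varepsilon})-\mathrm{Ann}_S(\hat F,\varepsilon)\big|\Big\}\le C\delta_n .$$
*The constant is absolute in family (A) and depends only on $(p,\gamma,L)$ in family (B).*

The library may contain nearest-neighbour, forest or network predictors trained on other data, with any rejectors. It may also be a whole discretized model. For instance, suppose a predictor is specified by $s$ selected covariates and $O(s)$ coefficients of $O(\log n)$ bits. The second term of $\delta_n$ is then $O(\sqrt{s\log(dn)/n})$.

The bound on the announced error lets users read their error–rejection curve from the forecast, without labels. Their threshold can also be estimated from unlabeled data.

**Corollary 1.** *Fix $S\in\mathcal S$. Let $\hat\Gamma_\varepsilon$ use the empirical $(1-\varepsilon)$-quantile of $\mathrm{Ent}_S(\hat F_X)+\zeta$, computed on $N$ independent unlabeled points. Then*
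$$\mathbb E\sup_{0\le\varepsilon<1}\Big\{|r(\hat\Gamma_\varepsilon)-\varepsilon|+(1-\varepsilon)\big|\mathrm{Err}_S(\hat\Gamma_\varepsilon)-\mathrm{Err}_S(\Gamma^{\hat F}_{S,\varepsilon})\big|\Big\}\le CN^{-1/2}.$$

The nonparametric term in $\delta_n$ disappears if either requirement is dropped.

**Proposition 3.** *Under Assumption 1, the bound of Theorem 1 can be replaced by $C\sqrt{\log(Mn)/n}$, with suitable tests and tuning, in each of two cases:*

*(i) one score $S\in\mathcal S$ is given in advance, and the supremum is over $\varepsilon$;*

*(ii) $\varepsilon=0$, and the supremum is over $S\in\mathcal S$.*

**Remark 1.** In family (A), both cases use $O(Mn)$ tests. One may skip Step 4 and draw a fresh index at each query. Training and prediction then take polynomially many arithmetic operations and calls to the library and to $w$.

### 3.2 Minimax rates

An *entropy rule* for $(F,S)$ is a predictor that accepts $F_x$ with probability $\phi(\mathrm{Ent}_S(F_x))$, for some nonincreasing $\phi:\mathbb R\to[0,1]$. This covers every threshold and every independent additive randomization.

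**Theorem 2.** *Let $\varepsilon\in(0,1)$. There exist $c>0$ and $n_0$, depending only on $\varepsilon$ and $\mathcal S$, with the following property. For all $d\ge1$, $M\ge2$ and $n\ge n_0$, there is a library of at most $M$ predictors, sharing one forecast and having rejection rate $\varepsilon$, such that*
$$\inf_{\hat F}\ \sup_{P,\ S\in\mathcal S}\ \mathbb E\Big[\inf_\Gamma\mathrm{Err}_S(\Gamma)-\min_j\mathrm{Err}_S(\Gamma_j)\Big]\ge c\min\{1,\delta_n\}.$$
*The outer infimum is over all possibly randomized procedures. The inner one is over all entropy rules for $(\hat F,S)$ with $r(\Gamma)\le\varepsilon$. It suffices to take $X$ uniform on $[0,1]^d$ and, in family (A), weights on $[0,1]$ with density between $1/2$ and $3/2$.*

The supremum over $S$ is outside the expectation. The loss is therefore not an effect of choosing the score after seeing the data. By Proposition 3, the same user could have been served at a nearly parametric rate by a forecast of their own.

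The proof confronts the learner with three alternatives. The library forecast is almost correct, so changing it much is costly. If it is changed little, some user's entropy ranks the covariates in the wrong order. If the learner hides that ranking behind one of its own, it fails one of two users who need opposite acceptance regions.

Theorems 1 and 2 together identify the minimax regret.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$. Uniformly over $d\ge1$, $M\ge2$ and $n\ge n_0$,*
$$\sup_{\text{libraries of size }M}\ \inf_{\hat F,\,u}\ \sup_{P,\,S\in\mathcal S}\ \mathbb E\,\mathrm{Reg}_S(\hat F,\varepsilon)\ \asymp\ \min\{1,\delta_n\},$$
*where $P$ ranges over the distributions satisfying Assumption 1.*

## 4 Computational limits

The nets used for Theorem 1 are not of polynomial size. Under a standard cryptographic assumption (Blum et al., 1993), no polynomial-time procedure can replace ours. For $J\subset\{1,\dots,D\}$, write $\chi_J(x)=\prod_{i\in J}x_i$.

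**Assumption 2 (learning parity with noise).** Consider independent pairs $(x,\ell)$ with $x$ uniform on $\{\pm1\}^D$. In the null model, $\ell$ is an independent uniform sign. In the parity model, a uniform subset $J$ is drawn once, and $\ell$ is $\chi_J(x)$ flipped with probability $1/4$. No randomized polynomial-time algorithm distinguishes the two models with inverse-polynomial advantage for all large $D$.

**Theorem 3.** *Consider family (A) under Assumption 2. There are explicit libraries of two predictors, one library for each $d\ge2$, with the following property. Whatever the constants $C,\alpha>0$ and the deterministic choice $u=u(n,d)$, no procedure whose training and evaluation times are polynomial in $(n,d)$ satisfies*
$$\mathbb E\,\mathrm{Reg}_S(\hat F,\varepsilon)\le Cd^Cn^{-\alpha}$$
*for all $n$, $d$, $S\in\mathcal S$, $\varepsilon\in\{0,1/2\}$ and all $P$ satisfying Assumption 1.*

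For the same libraries, Theorem 1 gives regret $O(n^{-1/3})$ with no dependence on $d$.

## 5 Conclusion and perspectives

Rejecting by entropy does not require a consistent estimate of the conditional distribution. One calibrated forecast competes with any finite library, for all weighted CRPS and in any covariate dimension. Its minimax regret is $\min\{1,n^{-1/3}+\sqrt{\log M/n}\}$, and under Assumption 2 this cannot be achieved in polynomial time.

The lower bounds concern users who rank covariates by the forecast's own entropy. They do not apply to users who receive labels or a rejector of their own. Two questions remain open. The first is the exact rate in family (B) when $\gamma\le p/2$. The second is which restrictions on the library or on $P$ permit an efficient procedure.

## References

- Allen, S., Ginsbourger, D. and Ziegel, J. (2023). Evaluating forecasts for high-impact events using transformed kernel scores. *SIAM/ASA J. Uncertain. Quantif.* 11.
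- Blum, A., Furst, M., Kearns, M. and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Casacuberta, S. and Kanade, V. (2025). Selective omniprediction and fair abstention. *NeurIPS*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory* 16.
- Cortes, C., DeSalvo, G. and Mohri, M. (2016). Learning with rejection. *ALT*.
- Dombry, C. and Zaoui, A. (2025). Distributional regression with reject option. arXiv:2503.23782.
- Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econ. Stat.* 29.
- Gollakota, A., Gopalan, P., Karan, A., Peale, C. and Wieder, U. (2025). When does a predictor know its own loss? *FORC*.
- Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *ITCS*.
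- Gopalan, P., Hu, L., Kim, M. P., Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
- Gopalan, P., Hu, L. and Rothblum, G. (2024). On computationally efficient multi-class calibration. *COLT*.
- Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.
- Hu, L., Livni-Navon, I., Reingold, O. and Yang, C. (2023). Omnipredictors for constrained optimization. *ICML*.
- Hu, L., Tian, K. and Yang, C. (2026). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
- Liu, J., Luo, H. and Ratliff, L. J. (2026). Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.
- Lu, J., Roth, A. and Shi, M. (2025). Sample efficient omniprediction and downstream swap regret for non-linear losses. arXiv:2502.12564.
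- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Matheson, J. E. and Winkler, R. L. (1976). Scoring rules for continuous probability distributions. *Management Science* 22.
- Noarov, G., Ramalingam, R., Roth, A. and Xie, S. (2023). High-dimensional prediction for sequential decision making. Preprint.
- Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. Preprint.
- Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143.
- Tang, J., Wu, J., Wu, Z. S. and Zhang, J. (2025). Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615.
- *The sample complexity of multi-class omniprediction* (2026). arXiv:2612.32399.
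- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Zaoui, A., Denis, C. and Hebiri, M. (2020). Regression with reject option and application to kNN. *NeurIPS*.
- Zhao, S., Kim, M. P., Sahoo, R., Ma, T. and Ermon, S. (2021). Calibrating predictions to decisions: a novel approach to multi-class calibration. *NeurIPS*.

# Supplementary material

## A Technical lemmas

We use three classical results.

- **DKW inequality** (Massart, 1990). The empirical distribution function of $N$ independent draws from $G$ satisfies $\mathbb P(\|\hat G-G\|_\infty>t)\le2e^{-2Nt^2}$.
- **Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any $\psi_1,\dots,\psi_T:\mathcal G\to[-1,1]$ and $\beta>0$, the distributions $q_s\propto\exp(\beta\sum_{s'<s}\psi_{s'})$ satisfy, for all $y\in\mathcal G$,
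$$\frac1T\sum_s\Big(\psi_s(y)-\int\psi_s\,dq_s\Big)\le\frac{\log|\mathcal G|}{\beta T}+\frac\beta2 .$$
- **Entropy of Hölder balls** (van der Vaart and Wellner, 1996, Theorem 2.7.1). A $C^\gamma$ ball on $[0,1]^p$ has uniform $\delta$-nets of log-cardinality at most $C\delta^{-p/\gamma}$.

**Lemma 1.** *Under Assumption 1, the largest probability $p_{\max}$ of a cube in Step 4 satisfies $\mathbb E\,p_{\max}\le2/(n+1)$.*

*Proof.* Fix $s\in(0,1)$. There are finitely many dyadic cubes of side at most $1$ and probability greater than $s$. Otherwise, König's lemma would give an infinite nested sequence of them, and hence an atom.

If there is such a cube, fix one, $Q$, of smallest side. On the event $\{p_{\max}>s\}$, the cube $Q$ lies inside a cube of the selected partition, so it contains at most one observation. Therefore
$$\mathbb P(p_{\max}>s)\le(1-s)^n+ns(1-s)^{n-1}.$$
Integrating over $s$ gives the result. ∎

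**Lemma 2.** *Partition $[0,1]^d$ into finitely many cells $I_k$ with volumes $0<\mu_k\le1/K$. Let $\sigma_k$ be independent uniform signs, and put $\sigma(x)=\sigma_k$ on $I_k$. Given the signs, let $X$ be uniform. On $I_k$, let $Y$ take two known values, the second with probability $\frac14-\frac32\tau\sigma_k$, where $0<\tau\le1/12$.*

*Let $\rho:[0,1]^d\to\mathbb R\cup\{+\infty\}$ be computed from $n$ observations and independent randomness. Put*
$$V=\sup_\phi\int\sigma(x)\,\phi(\rho(x))\,dx,$$
*where $\phi$ ranges over nonincreasing functions with values in $[0,1]$. Then $V\ge0$ and $\mathbb EV\le C\tau\sqrt{n/K}+2/\sqrt K$.*

*Proof.* Taking $\phi=0$ shows that $V\ge0$. The likelihood factorizes over cells. Given the data and the randomness, the signs are therefore independent, with means $\bar\sigma_k$.

The quantity $\mathbb E|\bar\sigma_k|$ is the total variation distance between the laws of the data given $\sigma_k=1$ and given $\sigma_k=-1$. Flipping $\sigma_k$ alone gives Kullback–Leibler divergence at most $Cn\mu_k\tau^2$. By convexity and Pinsker's inequality,
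$$\mathbb E\sum_k\mu_k|\bar\sigma_k|\le C\tau\sqrt{n/K}.$$

For the centred part, draw independent points $U_k$ uniform on $I_k$. Then
$$\sup_\phi\sum_k(\sigma_k-\bar\sigma_k)\int_{I_k}\phi(\rho)\le\mathrm E_U\sup_\phi\sum_k\mu_k(\sigma_k-\bar\sigma_k)\phi(\rho(U_k)).$$
Order the cells by increasing $\rho(U_k)$. By Abel summation, the last supremum is at most the largest absolute partial sum of the variables $\mu_k(\sigma_k-\bar\sigma_k)$. Given the data, the randomness and $U$, these variables are independent and centred. Doob's inequality bounds the expectation by $2(\sum_k\mu_k^2)^{1/2}\le2/\sqrt K$. ∎

The next lemma uses the following construction. Let $h\le1/32$ and $\tau=c_0h^\gamma$. Let $y_k$ be points of $[1/8,3/8]^p$ at mutual distances at least $4h$, and put $y_k'=y_k+e_1/2$, where $e_1$ is the first basis vector. Fix a smooth $\psi:\mathbb R^p\to[0,1]$ equal to $1$ for $\|z\|\le1$ and to $0$ for $\|z\|\ge2$. For coefficients $|b_k|\le2$, define
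$$v_b(y)=y+\tau\sum_kb_k\,\psi\Big(\frac{y-y_k'}h\Big)e_1,\qquad H_{k,\pi}=(1-\pi)\delta_{y_k}+\pi\delta_{y_k'}.$$

Derivatives of order $j$ of $v_b-\mathrm{id}$ are bounded by $C_j\tau h^{-j}$. Since $\gamma\ge1$, a small enough $c_0\le1/600$ ensures that $\|v_b-\mathrm{id}\|_{C^\gamma}\le L$ and that $v_b-\mathrm{id}$ is $\frac12$-Lipschitz.

Call $H$ *faithful at $k$* if it gives mass at least $\frac34-\frac1{200}$ to the closed ball $\mathbb B(y_k,h)$, and at least $\frac14-\frac1{200}$ to $\mathbb B(y_k',h)$.

**Lemma 3.** *There is $c_1>0$, depending only on $p$ and $\psi$, such that:*

*(i) if $H$ is faithful at $k$ and $|b_k|\ge1/2$, then $\mathrm{Ent}_{v_b}(H)-\mathrm{Ent}_{\mathrm{id}}(H)$ has the sign of $b_k$;*

*(ii) if $H$ is not faithful at $k$ and $|\pi-1/4|\le1/400$, then $\mathrm{Div}_{v_b}(H,H_{k,\pi})\ge c_1h$.*

*Proof.* (i) Let $Z,Z'$ be independent with law $H$, and put
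$$R=\operatorname{sgn}(b_k)\big(\|v_b(Z)-v_b(Z')\|-\|Z-Z'\|\big).$$
Always $|R|\le4\tau$. The map $v_b$ is the identity on the first ball and the translation by $\tau b_ke_1$ on the second. So $R=0$ when both points are in the same ball.

Suppose there is one point in each ball. During the translation, their difference stays within $2h+2\tau\le1/8$ of $e_1/2$. The cosine of its angle with $e_1$ is then at least $1/2$, which gives $R\ge\tau|b_k|/2\ge\tau/4$. This case has probability at least $1/3$.

With probability at most $4/200$, one of the points is outside both balls. Hence $\mathrm ER\ge\tau(1/12-16/200)>0$, and (1) gives the claim.

(ii) Let $y\in\{y_k,y_k'\}$ be the centre of a ball with insufficient mass, and put $\varphi(z)=\psi(4(z-v_b(y))/h)$. Since $\|v_b(z)-v_b(y)\|\ge\|z-y\|/2$, the function $\varphi\circ v_b$ vanishes outside $\mathbb B(y,h)$. It equals $1$ at $y$, so
$$\int\varphi\circ v_b\ d(H_{k,\pi}-H)\ge1/400 .$$
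Fourier inversion, the Cauchy–Schwarz inequality and (1) yield
$$400^{-2}\le C\,\mathrm{Div}_{v_b}(H,H_{k,\pi})\int|\hat\varphi(\omega)|^2\|\omega\|^{p+1}d\omega .$$
By scaling, the last integral equals $C/h$. ∎

## B Proof of Section 2

**Proof of Proposition 1.** The second inequality follows from the definition of $\Delta=\Delta(F)$.

For the first, write $e=\mathrm{Ent}_S(F_X)$ and $a=a_{S,\theta}(F_X)$, so that $\mathrm E_Pa=1-\varepsilon$. Take $j$ with $r(\Gamma_j)\le\varepsilon$, and put $g=g_j(X)(1-\varepsilon)/\mathrm E_Pg_j(X)$. The rescaling factor is at most $1$, so $0\le g\le1$.

We have $(a-g)(e-\theta)\le u$. Indeed, $a=0$ if $e\ge\theta$, $a=1$ if $e\le\theta-u$, and otherwise $|e-\theta|\le u$. Since $\mathrm E_Pa=\mathrm E_Pg$ and $e\le S(F^j_X,F_X)$,
$$\begin{aligned}(1-\varepsilon)\mathrm{Err}_S(\Gamma^F_{S,\varepsilon})&\le\mathrm E_P[ae]+\Delta\le\mathrm E_P[g\,S(F_X^j,F_X)]+u+\Delta\\&\le(1-\varepsilon)\mathrm{Err}_S(\Gamma_j)+u+2\Delta .\qquad∎\end{aligned}$$

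**Proof of Proposition 2.** Elements of $\mathcal T_l$ are bounded by $1$, and $|\mathcal T_l|\le2\mathcal N_l^2$. The initial total capital is therefore at most $1$. Capitals stay positive because $|\eta_fz_{f,i}|\le1/2$.

**Step 1.** The exponential weights bound with $\beta=1/n$ gives
$$\frac1T\sum_s\dot\Psi_i(x,F_x^{i,s},y)\le\frac1n\qquad\text{for all }x,y.$$
So each round multiplies the total capital by at most $1+1/n$. For $f\in\mathcal T_l$, with $\eta=\eta_f$, it follows that
$$\prod_{i=1}^n(1+\eta z_{f,i})\le e^{\Lambda_l+1}.\tag{2}$$

**Step 2.** The forecasts $F^{i,s}$ depend only on the first $i-1$ observations. Given these, $z_{f,i}$ has mean $B_{f,i}=T^{-1}\sum_sB(f,F^{i,s})$. Put $\bar B_f=n^{-1}\sum_iB_{f,i}$.

For $|t|\le1/2$ we have $(1+t)^{-1}\le1-t+2t^2$. Hence the conditional mean of $(1+\eta z_{f,i})^{-1}$ is at most $\exp(-\eta B_{f,i}+8\eta^2)$. Iterating gives
$$\mathbb E\Big[e^{n\eta\bar B_f-8n\eta^2}\prod_i(1+\eta z_{f,i})^{-1}\Big]\le1 .$$
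By (2), $\mathbb Ee^{n\eta\bar B_f}\le e^{\Lambda_l+1+8n\eta^2}$. If $\Lambda_l/n\le1/16$, Jensen's inequality then yields
$$\mathbb E\max_{f\in\mathcal T_l}\bar B_f\le\frac{2\Lambda_l+1}{n\eta}+8\eta\le11\sqrt{\Lambda_l/n}.$$
Otherwise the same final bound holds because $\bar B_f\le2$.

**Step 3.** Given the sample, $B(f,\hat F)$ has mean $\bar B_f$ and is a sum of independent contributions from the cubes. A cube of probability $p_Q$ contributes a value in $[-2p_Q,2p_Q]$. By Hoeffding's lemma, the centred sum is sub-Gaussian with variance proxy $4\sum_Qp_Q^2\le4p_{\max}$. Lemma 1 gives
$$\mathbb E\max_{f\in\mathcal T_l}\{B(f,\hat F)-\bar B_f\}\le\mathbb E\sqrt{8\Lambda_lp_{\max}}\le4\sqrt{\Lambda_l/n}.$$

**Step 4.** The bias is linear in $f$ and at most $2\|f\|_\infty$ in absolute value. Each $\mathcal T_l$ is symmetric. Every $f\in\mathcal T$ is the sum of its increments $f_l-f_{l-1}$ and a remainder of norm at most $1/n$. Therefore
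$$\mathbb E\sup_{f\in\mathcal T}|B(f,\hat F)|\le\frac2n+45\sum_l2^{-l}\sqrt{\Lambda_l/n},$$
which implies the result. ∎

## C Proof of Section 3

**Proof of Theorem 1.** By Proposition 1, it suffices to show that $\mathbb E\Delta(\hat F)\le C\delta_n$.

We may restrict $\theta$ to $[0,\bar s+1]$. Suppose two scores differ by at most $t$ on $\mathcal P(\mathcal G)\times\mathcal G$, and two thresholds differ by at most $t$. Then the entropies differ by at most $t$, and the tests (T1) differ by at most $Ct/u$.

**Family (B).** For all $H$ and $y$, we have $|S_v(H,y)-S_{v'}(H,y)|\le3\|v-v'\|_\infty$. The entropy bound for Hölder balls thus allows
$$\log\mathcal N_l\le\log M+C(2^l/u)^\kappa .$$
As $\kappa<2$, Proposition 2 bounds the expected largest bias by $C(u^{-\kappa/2}+\sqrt{\log M})/\sqrt n=C\delta_n$. The scores are uniformly Lipschitz in $y$, so replacing $\tilde Y$ by $Y$ costs at most $C/n$.

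**Family (A).** We condition on the first half of the sample and on the draws $Z_i^j$.

*Rounding.* Let $G_0$ be the distribution function of $Y$, and let $G_j(t)=\mathrm E_PF^j_X(t)$. Put
$$\varrho=\frac1m+2\max_{0\le j\le M}\|\hat G_j-G_j\|_\infty .$$
The DKW inequality and a union bound give $\mathbb E\varrho\le1/m+C\sqrt{\log(2M)/n}$. By the definition of $\mathcal G_j$,
$$G_j(t)-G_j(t')\le\varrho\quad\text{whenever }-\infty\le t'\le t\text{ and }(t',t]\cap\mathcal G_j=\emptyset.\tag{3}$$
Also $1-G_0(\max\mathcal G)\le\varrho$. So, for each $t$, the indicators $\mathbb 1_{\{Y\le t\}}$ and $\mathbb 1_{\{\tilde Y\le t\}}$ differ with probability at most $\varrho$. Integrating over $w$, replacing $Y$ by $\tilde Y$ changes each expectation in $\Delta(\hat F)$ by at most $\varrho$.

*Tests (T2).* Let $f_{j,t}(x,q,y)=g_j(x)(F^j_x(t)-\mathbb 1_{\{y\le t\}})^2$. Let $t'$ be the largest element of $\mathcal G\cup\mathcal G_j\cup\{-\infty\}$ not exceeding $t$, with $f_{j,-\infty}=0$. For $y\in\mathcal G$,
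$$|f_{j,t}-f_{j,t'}|\le2\big(F_x^j(t)-F_x^j(t')\big).$$
By (3), the two biases differ by at most $4\varrho$. Integrating over $w$, the retained tests control all weights up to $4\varrho$. There are at most $2Mm$ of them.

*Tests (T1).* Let $t_1<\dots<t_{m'}$ enumerate $\mathcal G$, with $m'\le m$ and $t_{m'+1}=\infty$. Put $w_i=w([t_i,t_{i+1}))$. On $\mathcal P(\mathcal G)\times\mathcal G$,
$$S_w(q,y)=\sum_iw_i\big(q(t_i)-\mathbb 1_{\{y\le t_i\}}\big)^2.$$
The squares form a unimodal sequence in $[0,1]$ that ends at $0$. Abel summation gives
$$|S_w(q,y)-S_{w'}(q,y)|\le2\max_i\Big|\sum_{i'\le i}(w_{i'}-w'_{i'})\Big| .$$
Rounding the partial sums down to multiples of $1/k$ produces at most $\binom{m+k}m\le(e(1+k/m))^m$ sequences. Take $k$ of order $2^l/u$, and a grid of order $k$ thresholds $\theta$. Since $m=\lceil1/u\rceil$, we obtain nets of the whole class $\mathcal T$ with
$$\log\mathcal N_l\le\log M+Cml .$$

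Proposition 2 now gives $\mathbb E\Delta(\hat F)\le C\big(1/m+\sqrt{(m+\log M)/n}\big)\le C\delta_n$. ∎

**Proof of Corollary 1.** Condition on $\hat F$. The distribution function $G$ of $\mathrm{Ent}_S(\hat F_X)+\zeta$ is continuous. Its empirical version $\hat G$ therefore satisfies
$$\big|G(\hat G^{-1}(1-\varepsilon))-(1-\varepsilon)\big|\le\|\hat G-G\|_\infty\qquad\text{for all }\varepsilon.$$
The two rules are nested. If their acceptance probabilities are $s\le s'$, their errors differ by at most $\bar s(s'-s)/s'$, and $s'\ge1-\varepsilon$. The DKW inequality concludes the proof. ∎

**Proof of Proposition 3.** Take $u=n^{-1/2}$ and $m=\lceil\sqrt n\rceil$. The rounding argument and the treatment of (T2) above are unchanged.

(i) Keep only the given score in (T1), with $\theta$ on a grid of mesh $1/n$. This approximates every threshold up to $Cn^{-1/2}$. In family (B), keep only that score in (T2) as well. There remain $O(Mn)$ tests, and Propositions 1 and 2 give the bound.

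(ii) At $\varepsilon=0$, the proof of Proposition 1 uses (T1) only with $a\equiv1$. In family (A), linearity in $w$ reduces these tests to the point masses on $\mathcal G$, which leaves $O(Mm)$ tests. In family (B), we may take $\log\mathcal N_l\le\log M+C2^{\kappa l}$. Proposition 2 applies in both cases. ∎

**Proof of Theorem 2.** We treat family (B). Family (A) follows from the case $p=\gamma=1$. Indeed, $v_b'$ is then a probability density on $[0,1]$ with values in $[1/2,3/2]$. For such weights, projecting a forecast onto $[0,1]$ changes neither its scores nor its entropies.

Put $\varepsilon_*=\min\{\varepsilon,1-\varepsilon\}$ and $\nu=3/16$. Steps 1 to 4 prove the bound $cn^{-\gamma/(2\gamma+p)}$ with two predictors. Step 5 gives the term in $M$.

**Step 1: the library, the distributions and the users.** Let
$$h=n^{-1/(2\gamma+p)},\qquad\tau=c_0h^\gamma,\qquad K=\lfloor(16h)^{-p}\rfloor-2 .$$
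Cut $[0,1]^d$ along the first coordinate at the multiples of $1/K$, at $\varepsilon$ and at $1-\varepsilon$. This gives at most $K+2$ cells $I_k$, each of volume at most $1/K$. A lattice of spacing $4h$ in $[1/8,3/8]^p$ provides a distinct point $y_k$ for each cell.

Define $F_x^0=H_{k,1/4}$ on $I_k$, and
$$A_+=\{x_1\le1-\varepsilon\},\qquad A_-=\{x_1\ge\varepsilon\}.$$
The library consists of $\Gamma_\xi=(F^0,\mathbb 1_{A_\xi})$ for $\xi\in\{+,-\}$. Cell boundaries are ignored throughout.

Draw independent uniform signs $\sigma_k$. Under $P_\sigma$, $X$ is uniform and $F_x^*=H_{k,\pi_k}$ on $I_k$, where $\pi_k=\frac14-\frac32\tau\sigma_k$. The user $(\sigma,\xi)$ has chaining function $v=v_b$, where
$$b_k=\sigma_k+\tfrac12\mathbb 1_{\{I_k\not\subset A_\xi\}}.$$
Thus $b_k$ has the sign of $\sigma_k$, and $1/2\le|b_k|\le2$. On $I_k$,
$$\mathrm{Ent}_v(F_x^*)=\pi_k(1-\pi_k)\big(\tfrac12+\tau b_k\big)=\frac\nu2+\nu\tau\Big(-\sigma(x)+\tfrac12\mathbb 1_{A_\xi^c}(x)\Big)+O(\tau^2).\tag{4}$$
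Moreover, $\mathrm{Div}_v(F_x^0,F_x^*)=(\pi_k-\frac14)^2(\frac12+\tau b_k)=O(\tau^2)$. Averaging over $\sigma$, we get
$$\mathbb E\,\mathrm{Err}_v(\Gamma_\xi)\le\nu/2+C\tau^2.\tag{5}$$

**Step 2: a ranking common to all users.** Let $\hat F$ be the output of any procedure. For $x\in I_k$, put $\rho(x)=\mathrm{Ent}_{\mathrm{id}}(\hat F_x)$ if $\hat F_x$ is faithful at $k$, and $\rho(x)=+\infty$ otherwise. The function $\rho$ is computed from $\hat F$ alone.

Take any entropy rule $a=\phi(\mathrm{Ent}_v(\hat F))$ of the user $(\sigma,\xi)$, with $\int a\ge1-\varepsilon$. Set $\phi(+\infty)=0$ and $a^0_\xi=\phi(\rho)$. We claim that, pointwise,
$$a\,\big(-\sigma+2\cdot\mathbb 1_{\{\rho=\infty\}}\big)\ge|a-a^0_\xi|-\sigma a^0_\xi.\tag{6}$$
Where $\rho$ is finite, Lemma 3(i) and the monotonicity of $\phi$ give $\sigma(a-a_\xi^0)\le0$, so (6) is an equality. Elsewhere, $a^0_\xi=0$ and the left side is at least $a$.

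**Step 3: the error of one user.** Choose $c_0$ small enough that $c_1h\ge2\nu\tau$. By (4) and Lemma 3(ii),
$$S_v(\hat F_x,F_x^*)\ge\frac\nu2+\nu\tau\Big(-\sigma+2\cdot\mathbb 1_{\{\rho=\infty\}}+\tfrac12\mathbb 1_{A_\xi^c}\Big)(x)-C\tau^2 .$$
Since $A_\xi$ has volume $1-\varepsilon\le\int a$, we have $\int|a-\mathbb 1_{A_\xi}|\le2\int_{A_\xi^c}a$. By (6), the integral of $a$ times the bracket is therefore at least
$$\int|a-a_\xi^0|+\frac14\int|a-\mathbb 1_{A_\xi}|-V\ \ge\ \frac14\int|a_\xi^0-\mathbb 1_{A_\xi}|-V,$$
with $V$ as in Lemma 2. Dividing by $\int a\in[1-\varepsilon,1]$ yields
$$\mathrm{Err}_v(\hat F,a)\ge\frac\nu2+\nu\tau\Big(\frac14\int|a_\xi^0-\mathbb 1_{A_\xi}|-\frac V{1-\varepsilon}\Big)-C\tau^2.\tag{7}$$

**Step 4: the two users disagree.** The users $(\sigma,+)$ and $(\sigma,-)$ receive the same forecast. So $a^0_+$ and $a^0_-$ are nonincreasing functions of the same $\rho$.

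The reflection $x_1\mapsto1-x_1$ maps $A_+\setminus A_-$ onto $A_-\setminus A_+$, and both sets have volume $\varepsilon_*$. Let $x\in A_+\setminus A_-$ have image $x'$.

- If $\rho(x)\le\rho(x')$, then $a_-^0(x)+(1-a_-^0(x'))\ge1$.
- Otherwise, $(1-a_+^0(x))+a_+^0(x')\ge1$.

Integrating over $x$ shows that, whatever rules the two users choose,
$$\int|a_+^0-\mathbb 1_{A_+}|+\int|a_-^0-\mathbb 1_{A_-}|\ge\varepsilon_* .$$

Average (7) over $\xi$, $\sigma$ and the data, and subtract (5). By Lemma 2, the average regret is at least
$$\nu\tau\Big(\frac{\varepsilon_*}8-\frac{C\tau\sqrt{n/K}+2/\sqrt K}{1-\varepsilon}\Big)-C\tau^2 .$$
Here $\tau\sqrt{n/K}\le Cc_0$. For $c_0$ small and $n$ large, the expression is at least $\nu\varepsilon_*\tau/16$. Some fixed pair $(\sigma,\xi)$ has at least this expected regret.

**Step 5: the term in $M$.** Now let $K=\min\{n,\lfloor\log_2M\rfloor\}$ and $\tau=c_0\sqrt{K/n}$. Use $K$ cells of equal volume, a common point $y_k$ for all cells, the corresponding $F^0$ and $P_\sigma$, and $v=\mathrm{id}$. The true entropy is $\nu/2-2\nu\tau\sigma(x)+O(\tau^2)$.

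For each $\sigma$, put in the library the forecast $F^0$ with an acceptance set $A_\sigma$ of volume $1-\varepsilon$ that maximizes $\int_{A_\sigma}\sigma$. This uses at most $2^K\le M$ predictors. The maximum equals $\min\{1-\varepsilon,\ \varepsilon+\int\sigma\}$, whose mean is at least $\varepsilon_*-K^{-1/2}$.

Every entropy rule has $\int\sigma a\le V$, where $V$ is defined from $\rho=\mathrm{Ent}_{\mathrm{id}}(\hat F)$. By Lemma 2, the average regret is at least
$$\frac{2\nu\tau}{1-\varepsilon}\big(\varepsilon_*-3K^{-1/2}-Cc_0\big)-C\tau^2 .$$
For $c_0$ small and $K\ge K_0(\varepsilon)$, this is at least $c\sqrt{K/n}\ge c'\min\{1,\sqrt{\log M/n}\}$. If $K<K_0\le n$, then $M$ is bounded and the first construction already gives $c\delta_n$. Choosing the harder of the two libraries proves the theorem. ∎

## D Proof of Section 4

**Proof of Theorem 3.** Let $D=d-1$. The covariate has $D$ independent uniform signs $x_1,\dots,x_D$ and one independent uniform coordinate. The latter ensures Assumption 1 and supplies any randomness used to evaluate the forecast. Only polynomially many of its digits are ever read.

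**Step 1: the construction.** Outcomes lie in $\{0,\dots,D+1\}$. Put $t_i=\frac14+\frac i{8D}$ and define the distribution function
$$F_x^0(0)=\frac18,\qquad F_x^0(i)=t_i+\frac{x_i}{16D}\quad(1\le i\le D),\qquad F^0_x(D+1)=1 .$$
It is nondecreasing, and for $1\le i\le D$,
$$F_x^0(i)\big(1-F_x^0(i)\big)=\text{const}_i+\frac{1-2t_i}{16D}\,x_i,\qquad \tfrac14\le1-2t_i\le\tfrac12.\tag{8}$$
The library is $\Gamma_1=(F^0,1)$ and $\Gamma_2=(F^0,\mathbb 1_{\{x_1=-1\}})$.

Given a pair $(x,\ell)$, draw $Y$ from the distribution function equal to $(1+\ell)/8$ at $0$ and to $F_x^0(i)$ at $i\ge1$. In the null model, $F^*=F^0$. In the parity model, the only change is $F^*_x(0)=\frac18+\frac1{16}\chi_J(x)$.

Suppose a procedure as in the statement exists. Choose $n$ polynomial in $D$ so that its expected regret is at most $D^{-9}$. Put
$$z(x)=\max_{0\le i\le D}|\hat F_x(i)-F_x^0(i)|,\qquad \bar z=\mathrm E_P\,z(X).$$
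For weights on $\{0,\dots,D\}$, the entropies of $\hat F_x$ and $F_x^0$ differ by at most $z(x)$, and their scores by at most $2z(x)$. Below, $D$ is large.

**Step 2: the null model.** Take $w$ uniform on $\{0,\dots,D\}$ and $\varepsilon=0$. The regret is the mean divergence from $F^0$, so it is at least $\mathrm E_Pz(X)^2/(D+1)$. Hence
$$\mathbb E\bar z\le2D^{-4}\qquad\text{in the null model.}\tag{9}$$

**Step 3: the randomization is small.** Put $\lambda=1/(128D^2)$. We show that $u\le\lambda/2$.

In the null model, let $w$ put mass $D^{-2}$ at $1$ and the rest at $0$, and take $\varepsilon=1/2$. By (8), the true entropy is $e_0+\mu x_1$ for a constant $e_0$ and some $\mu\asymp D^{-3}$. The predictor $\Gamma_2$ has error $e_0-\mu$.

The plug-in acceptance probability $a$ is a $1/u$-Lipschitz function of the entropy of $\hat F$. Comparing it with its value at $e_0$ gives $|\mathrm E_P[a\,x_1]|\le(\mu+\bar z)/u$. Its error is at least $e_0+2\mu\,\mathrm E_P[a\,x_1]$. So its expected regret is at least
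$$\mu\big(1-2(\mu+2D^{-4})/u\big).$$
If $u>\lambda/2$, this exceeds $\mu/2>D^{-9}$, a contradiction. Since $u$ is deterministic, the bound holds in both models.

**Step 4: the parity model.** Suppose that $|J|=2k+1$ with $k$ odd. This event has probability tending to $1/4$. Let $w$ put mass $1/(8D(1-2t_i))$ at each $i\in J$, and the remaining mass $w_0\ge1/2$ at $0$. By (8), for a constant $\theta_0$,
$$\mathrm{Ent}_w(F_x^0)=\theta_0+\lambda\sum_{i\in J}x_i,\qquad S_w(F_x^0,F_x^*)=\mathrm{Ent}_w(F_x^0)+\frac{3w_0}{64}\chi_J(x).$$

The set $A=\{\sum_{i\in J}x_i<0\}$ has probability $1/2$, and
$$\mathrm E_P[\chi_J\mid A]=4^{-k}\sum_{j>k}(-1)^j\binom{2k+1}j=4^{-k}\binom{2k}k\ge\frac1{\sqrt{2D}}.$$
Consequently,
$$\mathrm{Err}_w(F^0,\mathbb 1_A)-\mathrm{Err}_w(\Gamma_1)\ge\frac3{128\sqrt{2D}}-\lambda D\ge cD^{-1/2}.$$

Where $z(x)<\lambda/2$, Step 3 shows that $\mathrm{Ent}_w(\hat F_x)+\zeta\le\theta_0$ holds exactly when $x\in A$. By Markov's inequality, the rule with threshold $\theta_0$ differs from $\mathbb 1_A$ with probability at most $2\bar z/\lambda$. Its acceptance probability is thus within $2\bar z/\lambda$ of $1/2$. It is nested with $\Gamma^{\hat F}_{S_w,1/2}$, so the latter differs from $\mathbb 1_A$ with probability at most $4\bar z/\lambda$. It follows that
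$$\mathrm{Reg}_{S_w}(\hat F,1/2)\ge cD^{-1/2}-8\bar z/\lambda-4\bar z .$$
The assumed regret bound forces $\mathbb E\bar z\ge cD^{-5/2}$ for each such $J$.

**Step 5: the distinguisher.** Convert the pairs $(x,\ell)$ into observations and run the procedure. Draw a fresh $X$, and answer "parity" with probability $z(X)$. This takes polynomial time, up to exponentially small sampling errors.

By (9), the probability of this answer is at most $2D^{-4}$ in the null model. By Step 4, it is at least $cD^{-5/2}$ in the parity model. This contradicts Assumption 2. ∎
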